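# DISTORTION EXPONENT BELOW THE RATE FLOOR FOR TIME-VARYING AUTOREGRESSIVE GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*If the characteristic roots of a Gaussian time-varying autoregressive (TVAR) source leave the unit disk for part of the time, its rate-distortion function has a positive floor. We ask what distortion can be reached at lower rates, for continuous coefficients of which the last has no zero. The distortion is then exponential in the block length. For almost every smooth coefficient curve, and for every curve whose distinct root moduli never meet, we obtain the exponent by a second reverse water-filling, on a "barcode" formed from the integrated logarithms of the root moduli. In these cases the bars are the growth exponents of the individual Karhunen–Loève components. The formula is always an upper bound, and it is exact just below the floor when the roots cross the unit circle finitely often and nondegenerately. However, it fails for all real-analytic curves in an open set of second-order models. For one model with linear coefficients, the exponent at low rates depends on the parity of the block length.*

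## 1. INTRODUCTION

The rate-distortion function of a Gaussian vector is found by reverse water-filling on its covariance eigenvalues [1]. Gray [2] evaluated the limit for autoregressive (AR) sources with constant coefficients, stable or not. Hashimoto and Arimoto [3] showed that each root outside the unit circle produces an exponentially large eigenvalue, which adds a constant to the rate; see also [4]. Tian and Kostina [5] refined the eigenvalue estimates in the first-order case. Taşçı and Kostina [6] recently found the dispersion of general constant-coefficient AR sources, up to the distortion at which the rate-distortion function becomes flat. Wu [7] derived a water-filling formula for TVAR sources from a theorem of Grenander and Szegö [8].

The TVAR model allows a source to lose stability and later regain it. The formula of [7] then acquires an additive constant $H$, a floor under the rate, but it remains insensitive to the order in which the local spectra occur. This suggests a question: *what is the least distortion at a rate below the floor, and does it depend on that order?* An answer requires the growth rate of each large covariance eigenvalue, or equivalently of each exponentially small singular value of a banded matrix with slowly varying diagonals.

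For such matrices, Trefethen and Chapman [9] constructed exponentially good approximate null vectors, and Basak, Paquette and Zeitouni [10] estimated the product of the small singular values. Shapiro [11] recently studied their determinants, with exact exponents for a class of analytic tridiagonal matrices. Individual exponents are known for Witten Laplacians, where Le Peutrec, Nier and Viterbo [12] express them by the barcode of the potential. A first-order TVAR source is a lattice analogue of that setting, and we owe the form of our answer to this analogy. At higher orders there is no single potential, since roots collide and overtake one another. To our knowledge, the individual exponents have not been determined in that case.

We consider every order, assuming continuous coefficients with the last one nowhere zero. After reviewing the floor, we define the barcode and prove bounds valid for all such curves, with two criteria for equality (Theorem II). We then prove the barcode formula for almost every smooth curve, however its roots collide (Theorem III). Finally, we show that "smooth" cannot be replaced by "analytic" (Theorem IV).

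## 2. PRELIMINARY REVIEW OF THE RATE FLOOR

Let $a=(a_1,\dots,a_M):[0,1]\to\mathbb R^M$ be continuous. The source of [7] is

$$x_t=-\sum_{m=1}^M a_m\left(\tfrac tN\right)x_{t-m}+z_t,\qquad t=1,\dots,N, \tag{1}$$

where $x_t=0$ for $t\le0$ and the $z_t$ are independent standard Gaussian variables. Another innovation variance would only rescale the distortion. In matrix form $\mathbf z=\mathbf A\mathbf x$, with $\mathbf A$ lower triangular and $\det\mathbf A=1$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the covariance matrix $(\mathbf A^T\mathbf A)^{-1}$. The mean-squared error rate-distortion function, in nats per letter, is given by [1]

$$D_\theta=\frac1N\sum_j\min(\theta,\lambda_j),\qquad R_N(D_\theta)=\frac1{2N}\sum_j\log^+\frac{\lambda_j}{\theta}. \tag{2}$$

We write $D_N(R)$ for the distortion-rate function.

Order the roots of $\zeta^M+a_1(r)\zeta^{M-1}+\dots+a_M(r)$ so that $|\rho_1(r)|\ge\dots\ge|\rho_M(r)|$, and put

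$$h_k=\log|\rho_k|,\qquad S_k=h_1+\dots+h_k,\qquad S_0=0,\qquad H=\sum_{k=1}^M\int_0^1h_k^+\,dr. \tag{3}$$

Let $g(r,\omega)=|1+\sum_m a_m(r)e^{-im\omega}|^2$. For $F$ continuous on $[0,\infty)$, the average of $F(1/\lambda_j)$ tends to the average of $F(g)$ over $[0,1]\times[-\pi,\pi]$; see [7], [8]. Since $\prod\lambda_j=1$, the rate in Eq. (2) equals $\frac1{2N}\sum_j\log\max(1/\theta,1/\lambda_j)$, to which this theorem applies. By Jensen's formula the average of $\frac12\log g$ is $H$. Hence

$$\lim_{N\to\infty}R_N(D_\theta)=H+\frac1{2\pi}\int_{-\pi}^{\pi}\int_0^1\frac12\log^+\frac1{\theta g(r,\omega)}\,dr\,d\omega. \tag{4}$$

This is the argument of [2]–[4]. The formula in [7] omits $H$, and is therefore valid exactly when no root ever lies outside the unit circle. As $\theta\to\infty$, the right side of Eq. (4) decreases to $H$.

## 3. DISTORTION EXPONENT FOR GAUSSIAN TVAR PROCESSES

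From now on we consider curves satisfying the following condition.

*Condition:* The curve $a$ is continuous and $a_M(r)\ne0$ for $0\le r\le1$.

The $h_k$ are then finite and continuous. In this section the coefficients used at time $t$ may also be $a(t/N)+o(1)$, uniformly in $t$, as this generality is needed in Section 4.

For a finite union $E$ of intervals $(r,r']\subset(0,1]$, possibly empty, let $c(E)$ be the number of its components. For $\delta>0$ define

$$U_k(\delta)=\sup_E\left[\int_Eh_k\,dr-\delta\,c(E)\right],\qquad U(\delta)=\sum_{k=1}^MU_k(\delta). \tag{5}$$

Thus $U_k$ is the upward truncated variation [13] of a primitive of $h_k$. Only sets with $c(E)\le H/\delta$ matter. Hence $U$ is convex, nonincreasing and locally piecewise linear, with integer slopes. It vanishes for $\delta\ge H$, and $U(0+)=H$. There is therefore a unique sequence $\ell_1\ge\ell_2\ge\dots\ge0$ such that

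$$U(\delta)=\sum_j(\ell_j-\delta)^+,\qquad\sum_j\ell_j=H. \tag{6}$$

By analogy with [12], we call the $\ell_j$ the *bars*. The *barcode formula* is the statement

$$\lim_{N\to\infty}R_N(e^{2N\delta})=\sum_j(\ell_j-\delta)^+\quad\text{for all }\delta>0. \tag{7}$$

**Reduction to minors.** Put $\beta_j=\frac1{2N}\log\lambda_j$, and choose $K$ with $\|\mathbf A\|\le e^K$ for all $N$. Then $\beta_j\ge-K/N$ and $\sum\beta_j=0$, so $\sum\beta_j^+\le K$. In particular, at most $K/\delta$ of the $\beta_j$ exceed $\delta$.

In Eq. (2) we have $D\le\theta\le ND$ whenever $R_N(D)>0$, and $\lambda_1\le ND$ otherwise. It follows that

$$R_N(e^{2N\delta})=\sum_j(\beta_j-\delta)^++o(1). \tag{8}$$

This rate is attained by fixed-length codes. Quantize each Karhunen–Loève component with $\beta_j>\delta$ on $[-N\sqrt{\lambda_j},N\sqrt{\lambda_j}]$ with step $e^{N\delta}$, and discard the others. The overload error tends to zero, so for large $N$ each component has mean-squared error at most $e^{2N\delta}$.

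When convex functions converge, their slopes converge wherever the limit is differentiable. The right slope of the sum in Eq. (8) is $-\#\{j:\beta_j>\delta\}$. Using this fact, and inverting $U$, we see that Eq. (7) implies

$$\lim_{N\to\infty}\frac{\log\lambda_j}{2N}=\ell_j\quad(j\ge1),\qquad
\lim_{N\to\infty}\frac{\log D_N(R)}{2N}=\max_{j\ge1}\frac{\ell_1+\dots+\ell_j-R}{j}\quad(0<R<H). \tag{9}$$

Let $\Gamma_j$ be the largest absolute value of a $j\times j$ minor of $\mathbf A^{-1}$, with $\Gamma_0=1$. The norm of the $j$th exterior power of $\mathbf A^{-1}$ is $e^{N(\beta_1+\dots+\beta_j)}$, and it lies between $\Gamma_j$ and $N^j\Gamma_j$. Therefore

$$R_N(e^{2N\delta})=\max_{j\ge0}\left[\frac1N\log\Gamma_j-j\delta\right]+o(1), \tag{10}$$

and the maximum may be restricted to $j\le K/\delta$.

**A product formula for the minors.** Let $C(r)$ be the companion matrix with first row $-a(r)$ and ones on the subdiagonal. Let $C_t=C(t/N)+o(1)$ be the companion matrix used at time $t$, and let $e=(1,0,\dots,0)^T$. The state $X_t=(x_t,\dots,x_{t-M+1})^T$ obeys $X_t=C_tX_{t-1}+ez_t$.

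A linear map $C$ induces a map $\hat C$ of exterior algebras. On $\bigwedge\mathbb R^M$, let $\mathsf E$ be exterior multiplication by $e$, and let $\mathsf I$ be contraction with $e^T$. Both have norm one. The minor with row set $\mathcal T$ and column set $\mathcal S$ is

$$\det\mathbf A^{-1}[\mathcal T,\mathcal S]=\pm\,\mathsf M_N\cdots\mathsf M_1\,1,\qquad \mathsf M_t=\mathsf I^{[t\in\mathcal T]}\,\mathsf E^{[t\in\mathcal S]}\,\hat C_t, \tag{11}$$

where a bracket is $1$ if its statement holds and $0$ otherwise.

This is a form of Wick's formula. To verify it, start from $1\in\bigwedge\mathbb R^N$, multiply by the coordinate vectors $\mathbf e_s$ for $s\in\mathcal S$, and contract with the functionals $\mathbf z\mapsto x_t$ for $t\in\mathcal T$. The result is the minor, up to sign. For $t<s$, the value $x_t$ does not depend on $z_s$, so the two operations anticommute. We may therefore perform all operations in chronological order, multiplying first when $t=s$.

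The result after time $t$ involves only $\mathbf e_1,\dots,\mathbf e_t$. Apply $\hat F_t$ to it, where $F_t\mathbf z=X_t$. We have $F_t=C_tF_{t-1}$ on the span of $\mathbf e_1,\dots,\mathbf e_{t-1}$, as well as $F_t\mathbf e_t=e$ and $x_t=e^TF_t\mathbf z$. Thus each image is obtained from the preceding one by $\mathsf M_t$. The final result is a scalar, which $\hat F_N$ leaves unchanged. This proves Eq. (11).

Between the times in $\mathcal S\cup\mathcal T$, Eq. (11) contains the products

$$P_k(u,v)=\textstyle\bigwedge^k(C_v\cdots C_{u+1}).$$

Call $k$ a *gap* at time $r$ if $k\in\{0,M\}$ or $h_k(r)>h_{k+1}(r)$. At a gap, $\bigwedge^kC(r)$ has a single eigenvalue of largest modulus, which is real and simple. Denote its right and left eigenvectors by $\varphi_k(r)$ and $\psi_k(r)$.

The first two parts of the next theorem are standard; compare [11, Section 2] and [14]. We prove them in the form required.

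**Theorem I. Growth of slowly varying products**

Assume the Condition.

(i) Uniformly in $k,u,v$, we have $\log\|P_k(u,v)\|\le N\int_{u/N}^{v/N}S_k+o(N)$.

(ii) Let $u/N\to r$ and $v/N\to r'>r$. If $k$ is a gap throughout $[r,r']$, then, with suitably normalized eigenvectors,
$$P_k(u,v)=\pm\,e^{N\int_r^{r'}S_k+o(N)}\left[\varphi_k(r')\psi_k(r)^T+o(1)\right].$$

(iii) For each $\epsilon>0$ there is $\tau>0$ such that, if $u/N\to r$, $v/N\to r'$ and $0<r'-r<\tau$, then for every $k$,
$$\liminf\frac1N\log\|P_k(u,v)\|\ge\int_r^{r'}(S_k-\epsilon).$$

*Proof.* Put $B(s)=\bigwedge^kC(s)$. Its spectral radius is $e^{S_k(s)}$.

(i) Fix $\epsilon>0$. Near each point there is a norm in which $\|B(s)\|<e^{S_k(s)+\epsilon}$. Divide $[0,1]$ into finitely many closed intervals, each with such a norm. For large $N$ the inequality also holds for $\bigwedge^kC_t$, with $s=t/N$. The changes of norm cost a bounded factor, and $\epsilon$ is arbitrary.

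(ii) On an interval slightly larger than $[r,r']$, choose a continuous invertible $Q$ with $Q^{-1}BQ=\mu\,\mathrm{diag}(1,Y)$. Here $|\mu|=e^{S_k}$ and $Y$ has spectral radius below one. Passing to the inner product $\sum_{i\ge0}(Y^i)^TY^i$, we may assume $\|Y\|\le q<1$. Then

$$Q(\tfrac tN)^{-1}\left(\textstyle\bigwedge^kC_t\right)Q(\tfrac{t-1}N)=\mu(\tfrac tN)\left[\mathrm{diag}(1,Y(\tfrac tN))+O(\eta)\right],$$

where $\eta=o(1)$. Let $\Pi$ be the product of the bracketed matrices.

For a vector $(x,y)$ of slope $\kappa=\|y\|/|x|\le1$, each factor multiplies $x$ by $1+O(\eta)$ and yields a slope at most $q\kappa+O(\eta)$. So $\Pi_{11}=e^{o(N)}$, and $\Pi$ sends all such vectors to vectors of slope $o(1)$. These vectors include a fixed basis, so all rows of $\Pi$ except the first are $o(\|\Pi\|)$. The same argument for $\Pi^T$ treats the columns. Hence $\Pi=\Pi_{11}[\mathrm{diag}(1,0)+o(1)]$, which gives (ii).

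(iii) Fix $s$, and let $k'\le k\le k''$ be the nearest gaps at $s$. Write $k=(1-\vartheta)k'+\vartheta k''$ with $0\le\vartheta\le1$. Then $S_k=(1-\vartheta)S_{k'}+\vartheta S_{k''}$ at $s$. In a neighbourhood of $s$, both gaps persist and this equality holds within $\epsilon$.

The function $k\mapsto\log\|P_k\|$ is concave, being the sum of the $k$ largest logarithms of the singular values of $P_1$. So (ii), applied to $k'$ and $k''$, proves the claim inside that neighbourhood. Compactness gives a uniform $\tau$. ∎

**The upper bound.** A *profile* $n$ consists of a partition $0=r_0<\dots<r_p=1$ and values $n(r)=k_i\in\{0,\dots,M\}$ on $(r_{i-1},r_i]$. Consecutive values may coincide. With $k_0=k_{p+1}=0$, put

$$W(n)=\int_0^1S_{n(r)}(r)\,dr,\qquad J(n)=\sum_{i=0}^p(k_{i+1}-k_i)^+.$$

For the sets $E_k=\{n\ge k\}$ we have $W(n)=\sum_k\int_{E_k}h_k$ and $J(n)=\sum_kc(E_k)$. Conversely, given any sets $E_1,\dots,E_M$ as in Eq. (5), put $n=\sum_k1_{E_k}$. Then $J(n)\le\sum_kc(E_k)$, and $W(n)\ge\sum_k\int_{E_k}h_k$ because the $h_k$ are ordered. Thus

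$$U(\delta)=\sup_n\,[W(n)-\delta J(n)]. \tag{12}$$

For a nonzero $j\times j$ minor, the exterior degrees of the partial products in Eq. (11) form a profile with $J(n)\le j$. The product contains at most $2j+1$ blocks $P_k$. For fixed $j$, Theorem I(i) bounds it by $e^{NW(n)+o(N)}$, uniformly over the minors. Equations (10) and (12) now give

$$\limsup R_N(e^{2N\delta})\le U(\delta). \tag{13}$$

**The lower bound.** We must exclude cancellation in Eq. (11). Let $k<k'=k+m$ be gaps of a fixed invertible companion matrix $C$. We claim that

$$\psi_{k'}^T(\mathsf E\hat C)^m\varphi_k\ne0,\qquad\psi_k^T(\mathsf I\hat C)^m\varphi_{k'}\ne0. \tag{14}$$

Let $V_k$ be the invariant subspace belonging to $\rho_1,\dots,\rho_k$, and let $V^k$ be the complementary invariant subspace. Then $\varphi_k$ is a volume element of $V_k$, and $\psi_k^T$ acts by exterior multiplication with a volume element of $V^k$.

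The vector $(\mathsf E\hat C)^m\varphi_k$ is a nonzero multiple of $e\wedge Ce\wedge\dots\wedge C^{m-1}e\wedge\varphi_k$. So the first assertion says that $e,\dots,C^{m-1}e$ form a basis of the $m$-dimensional quotient $\mathbb R^M/(V_k\oplus V^{k'})$. This holds because $e$ is cyclic for $C$, and hence cyclic in the quotient.

For the second assertion, write $V_{k'}=V_k\oplus V$ with $V=V_{k'}\cap V^k$. The operator $(\mathsf I\hat C)^m$ contracts with $e^TC,\dots,e^TC^m$ and then applies $\hat C^m$. Since $\psi_k^T$ annihilates every term that retains a factor in $V$, it suffices that these $m$ functionals be independent on $V$. If they all vanish at $w\in V$, the Cayley–Hamilton theorem on $V$ gives $e^TC^iw=0$ for all $i\ge1$. The entries of $C^Mw$ are among these numbers, so $w=0$. This proves Eq. (14).

Call a profile *separated* if each $k_i$ is a gap throughout $[r_{i-1},r_i]$. Given such a profile, choose $|k_{i+1}-k_i|$ consecutive times at bounded distance from $Nr_i$, for each $i=0,\dots,p$. Put them in $\mathcal S$ if the profile rises there, and in $\mathcal T$ if it falls. The resulting minor has size $J(n)$.

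By Eq. (11) and Theorem I(ii), this minor equals $\pm e^{NW(n)+o(N)}[c_0+o(1)]$. The constant $c_0$ is a product of numbers of the form (14) and, where the profile does not jump, of numbers $\psi_k^T\varphi_k$. Hence $c_0\ne0$, and Eq. (10) gives

$$\liminf R_N(e^{2N\delta})\ge L(\delta):=\sup_{n\text{ separated}}[W(n)-\delta J(n)]. \tag{15}$$

Comparing Eqs. (13) and (15) leads to the following theorem.

**Theorem II. Bounds and exact cases below the rate floor**

Assume the Condition.

(a) For each $\delta>0$, every limit point of $R_N(e^{2N\delta})$ lies in $[L(\delta),U(\delta)]$. Moreover $L(0+)=U(0+)=H$. In particular, $D_N(R)$ grows exponentially for $0\le R<H$.

(b) Suppose that for each $k$ the equality $|\rho_k(r)|=|\rho_{k+1}(r)|$ holds either for all $r$ or for none. Then Eqs. (7) and (9) hold.

(c) Suppose that $H>0$ and that the $h_k$ have finitely many zeros, all in $(0,1)$. Suppose also that the $h_k$ vanishing at any one time all change sign there, in the same direction. Let $J$ be the number of roots outside the unit circle at $r=0$ plus the number of outward crossings, with multiplicity. Let $\delta_*$ be the least value of $|\int_Ih_k|$ over all $k$ and all maximal intervals $I$ on which $h_k\ne0$. Then
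$$\lim R_N(e^{2N\delta})=U(\delta)=H-J\delta\qquad(0<\delta\le\delta_*).$$
Consequently $\liminf\beta_J\ge\delta_*$, $\beta_{J+1}\to0$, $\beta_1+\dots+\beta_J\to H$, and
$$D_N(R)=e^{2N(H-R)/J+o(N)}\qquad(H-J\delta_*<R<H).$$

*Proof.* Let $n_0(r)$ be the number of roots outside the unit circle.

(a) It remains to evaluate $L(0+)$. The index $n_0(s)$ is a gap at $s$, and hence near $s$. Given $\epsilon>0$, we also have $S_{n_0(s)}\ge\sum_kh_k^+-\epsilon$ near $s$. Compactness gives a separated profile with $W\ge H-\epsilon$.

(b) Take any profile and its nested sets $E_k$. Within each group of indices with identical $h_k$, replace all the $E_k$ by one among them that maximizes $\int_{E_k}h_k-\delta c(E_k)$. The sets remain nested, the new profile is separated, and $W-\delta J$ has not decreased. Hence $L=U$.

(c) Apart from finitely many points, $n_0$ is a separated profile with $W(n_0)=H$ and $J(n_0)=J$. So $L(\delta)\ge H-J\delta$.

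Suppose that $h_k$ is positive on $J_k$ maximal intervals, so that $\sum J_k=J$. Let a set $E$ miss $m$ of these and contain $m'$ maximal intervals on which $h_k$ is negative. A component of $E$ that meets $i$ positive intervals contains at least $i-1$ negative ones. Thus $J_k-m\le c(E)+m'$, and for $\delta\le\delta_*$,
$$\int_Eh_k-\delta c(E)\le\int_0^1h_k^+-(m+m')\delta_*-\delta c(E)\le\int_0^1h_k^+-J_k\delta.$$
Summing over $k$ gives $U(\delta)\le H-J\delta$. The consequences follow from Eq. (8) in the same way as Eq. (9). ∎

Part (b) already shows that the order of events matters. Let $M=1$, and let $h_1$ have three successive arches, vanishing at their ends, with signed areas $\alpha>0$, $-d<0$ and $\alpha'>0$. If $d<\min(\alpha,\alpha')$, the nonzero bars are $\alpha+\alpha'-d$ and $d$. The second exponent is thus the total damping of the *stable* period. If that period is moved to the end, there is a single bar $\alpha+\alpha'$, although Eq. (4) is unchanged.

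## 4. BARCODE FORMULA FOR ALMOST EVERY COEFFICIENT CURVE

When root moduli meet, the best profile need not be separated. We now show that cancellation is nevertheless exceptional. Suppose that the $MN$ coefficients used at block length $N$ are jointly Gaussian, with

$$\text{covariance matrix}\ \ge\tau_N^2I,\qquad\tau_N=e^{-o(N)}. \tag{16}$$

Suppose also that, almost surely, they equal $a(t/N)+o(1)$ uniformly in $t$, for a continuous and possibly random curve $a$. The function $R_N$ is computed for the realized coefficients, which are known to the encoder and the decoder.

Fix a profile with rational partition points. At bounded distance from each $Nr_i$, place a *window* of consecutive times in $\{1,\dots,N\}$. It consists of $M$ unmarked times, then $|k_{i+1}-k_i|$ times assigned to $\mathcal S$ or $\mathcal T$ as before, and then $M$ more unmarked times. By Eq. (11), the corresponding minor is

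$$f_N=\pm\,\Omega_pP_{k_p}\Omega_{p-1}\cdots\Omega_1P_{k_1}\Omega_0\,1. \tag{17}$$

Here $\Omega_i:\bigwedge^{k_i}\mathbb R^M\to\bigwedge^{k_{i+1}}\mathbb R^M$ is the product over the $i$th window, and the $P_{k_i}$ are the products between windows. Regard $f_N$ as a polynomial in the $d$ coefficients inside the windows, with the others held fixed. The number $d$ does not depend on $N$. The degree is at most $d$, since $\hat C_t$ is affine in the first row of $C_t$.

We claim that, as its coefficients range over $[-1,1]$, the operator $\Omega_i$ spans the space of all linear maps $\bigwedge^{k_i}\mathbb R^M\to\bigwedge^{k_{i+1}}\mathbb R^M$. The dependence is polynomial, so the span is unchanged if all real coefficients are allowed.

First, products of $M$ companion matrices are dense among $M\times M$ matrices. To see this, let a matrix have rows $y_M,\dots,y_1$, and let $y_0,\dots,y_{1-M}$ be the rows of the identity. For a dense set of matrices, any $M$ consecutive $y_t$ are independent. Each of $y_1,\dots,y_M$ is then a combination of its $M$ predecessors, and these combinations give the companion factors.

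Next, by Eq. (14) for a matrix with distinct nonzero root moduli, the middle part of the window can be made equal to a nonzero map $\Theta$. The span is closed, so it contains $\hat Y'\Theta\hat Y$ for all matrices $Y,Y'$. Every matrix unit on $\bigwedge^k\mathbb R^M$ has the form $\bigwedge^kY$, and the claim follows.

Expression (17) is multilinear in the $\Omega_i$. If they are replaced by rank-one maps of norm one that join the leading singular vectors of adjacent blocks, its absolute value becomes $\prod_i\|P_{k_i}\|$. Expand each of these maps in a fixed basis of attainable values of $\Omega_i$. The expansion coefficients are bounded, so

$$\max_{[-1,1]^d}|f_N|\ge c_1\prod_{i=1}^p\|P_{k_i}\|, \tag{18}$$

where $c_1>0$ depends only on $M$ and the profile.

We now use the Remez inequality of Brudnyi and Ganzburg [15]. For a real polynomial $f$ of degree at most $d$, a cube $\mathcal Q\subset\mathbb R^d$ and a subset $G\subset\mathcal Q$ of positive volume, it gives
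$$\max_{\mathcal Q}|f|\le\left(\frac{4d\,\mathrm{vol}\,\mathcal Q}{\mathrm{vol}\,G}\right)^d\sup_G|f|.$$
Hence the part of $\mathcal Q$ where $|f_N|<e^{-\epsilon N}\max_{\mathcal Q}|f_N|$ has volume at most $4d\,e^{-\epsilon N/d}\,\mathrm{vol}\,\mathcal Q$.

Given the other coefficients, the inverse covariance matrix of the window coefficients is a principal submatrix of the full inverse covariance matrix. By Eq. (16), their conditional density is therefore at most $\tau_N^{-d}$. The probability that they fall in the above part of $\mathcal Q$ is thus at most $e^{-\epsilon N/d+o(N)}$, which is summable.

Apply the Borel–Cantelli lemma to all rational profiles, all rational $\epsilon>0$ and all cubes $[-K,K]^d$ with integer $K\ge1$. The coefficients are almost surely bounded. So, by Eq. (18), almost surely every rational profile satisfies

$$\Gamma_{J(n)}\ge e^{-o(N)}\prod_{i=1}^p\|P_{k_i}\|. \tag{19}$$

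Fix such a realization for which $a$ satisfies the Condition. Refining the partition of a profile changes neither $W$ nor $J$. Apply Eq. (19) and Theorem I(iii) to finer and finer rational refinements. This gives $\liminf\frac1N\log\Gamma_{J(n)}\ge W(n)$. Rational profiles suffice in Eq. (12), so Eqs. (10) and (13) yield Eq. (7). We arrive at the main result.

**Theorem III. Barcode formula for almost every Gaussian TVAR process**

The barcode formula (7), and with it the limits (9), hold almost surely in each of the following cases. All variables $\xi$ are independent and standard Gaussian.

(a) Let $b$ be any continuous curve. Let $\gamma_i>0$ satisfy $\sum\gamma_i<\infty$ and $\gamma_i^{1/i}\to1$. The source is Eq. (1) with
$$a_m(r)=b_m(r)+\sum_{i\ge0}\gamma_i\,\xi_{m,i}\cos(\pi ir),$$
and the assertion is made on the event that $a_M$ has no zero.

(b) Let $a$ be any curve satisfying the Condition, and let $\kappa>0$. The coefficients used at time $t$ are $a_m(t/N)+N^{-\kappa}\xi_{m,t}$.

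*Proof.* Only the hypotheses at the start of this section remain to be checked. In (b) we may take $\tau_N=N^{-\kappa}$, and $\max_{m,t\le N}|\xi_{m,t}|=O(\log N)$ almost surely.

In (a) the series almost surely converges uniformly. Consider the cosine transform matrix $[\cos(\pi it/N)]_{t,i=0}^N$. When its first and last rows and columns are divided by $\sqrt2$, it becomes $\sqrt{N/2}$ times an orthogonal matrix. Its singular values are therefore at least one for $N\ge2$. So Eq. (16) holds with $\tau_N=\min_{i\le N}\gamma_i$. ∎

For $\gamma_i=e^{-\sqrt i}$, the random series in (a) is infinitely differentiable. Since $b$ is arbitrary, the barcode formula holds for almost every $C^\infty$ curve satisfying the Condition, in the sense of prevalence [16].

## 5. EXCEPTIONS AMONG ANALYTIC COEFFICIENT CURVES

In analytic slowly varying systems, transitions between modes are known to be exponentially weak [17], [18]. Shapiro [11] computes the resulting deficit for certain tridiagonal determinants, and also gives a parity-dependent eigenvalue distribution for a different banded matrix. We show that both effects occur for $R_N$. Consider

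$$x_t=20\left(\tfrac{2t}N-1\right)x_{t-1}+25x_{t-2}+z_t. \tag{20}$$

Its companion matrix is
$$C(r)=5\Lambda\,T(8r-4)\,\Lambda^{-1},\qquad T(w)=\begin{bmatrix}w&1\\1&0\end{bmatrix},\qquad\Lambda=\mathrm{diag}(5,1).$$
The roots $\mu_\pm=\pm5e^{\pm\operatorname{arsinh}(4r-2)}$ are real, distinct and outside the unit circle. Their moduli cross at $r=\frac12$. The nonzero bars are $\log5\pm\Delta$, where

$$\Delta=\int_0^1\operatorname{arsinh}|4r-2|\,dr=\log(2+\sqrt5)-\frac{\sqrt5-1}2=0.8256\ldots$$

Choose a uniform neighbourhood $\mathcal N$ of this curve in which the Condition and the following properties persist:

- The roots $\mu_\pm$ are real and distinct.
- $\|\Lambda^{-1}C(r)^{-1}\Lambda\|<1$ for all $r$.
- $\int_0^1\log|\mu_\pm|<\int_0^1h_1=\ell_1$.

By the second property, every entry $e^TC_t\cdots C_{s+1}e$ of $\mathbf A^{-1}$ is $O(\|C_N\cdots C_1\|)$. On the other hand, rows $N,N-1$ and columns $2,1$ of $\mathbf A^{-1}$ form the matrix $C_N\cdots C_3\,[e,\ C_2e]$, whose last factor is unit triangular. Hence, in $\mathcal N$,

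$$\beta_1=\frac1N\log\|C_N\cdots C_1\|+o(1). \tag{21}$$

**Analytic curves.** Let $a\in\mathcal N$ be real-analytic on $[0,1]$, and let $\mu$ be either root. We follow the iteration method of Neishtadt [17]. By the implicit function theorem, for some $\sigma>0$ the equation
$$(m+a_1(r))(m-y)+a_2(r)=0$$
has a holomorphic solution $m=f(r,y)$ for $\operatorname{dist}(r,[0,1])<2\sigma$ and $|y|<\sigma$. It satisfies $f(r,0)=\mu(r)$, and its first derivatives are bounded by some $K$. Define
$$m_0=\mu,\qquad m_{i+1}(r)=f\left(r,\ m_i(r)-m_i(r-\tfrac1N)\right),$$
where $m_i$ is considered on $\mathcal D_i=\{r:\operatorname{dist}(r,[0,1])<2\sigma-i(2K+1)/N\}$.

We have $m_1-m_0=O(1/N)$. For $r\in\mathcal D_{i+1}$, the segment from $r-1/N$ to $r$ lies at distance at least $2K/N$ from the complement of $\mathcal D_i$. Cauchy's estimate gives
$$\sup_{\mathcal D_{i+1}}|m_{i+1}-m_i|\le\tfrac12\sup_{\mathcal D_i}|m_i-m_{i-1}|.$$
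Inductively $m_i=\mu+O(1/N)$, uniformly in $i$, so the iteration is well defined for large $N$. Stop at $i=\lfloor\sigma N/(2K+1)\rfloor$, and write $m=m_i$. For some $\kappa>0$,
$$(m(r)+a_1(r))\,m(r-\tfrac1N)+a_2(r)=O(e^{-\kappa N})\qquad(0\le r\le1).$$

With $v_t=(m(t/N),1)^T$, this says that $C_tv_{t-1}=m(\frac{t-1}N)v_t+O(e^{-\kappa N})$. Iterate this relation, using $|m|\le e^{h_1+o(1)}$ and Theorem I(i) to bound the error terms. We get
$$\|C_N\cdots C_1v_0\|\le e^{N\int_0^1\log|\mu|+o(N)}+e^{N(\ell_1-\kappa)+o(N)}.$$
The two roots give two vectors $v_0$ with independent limits. By Eq. (21), $\limsup\beta_1<\ell_1$.

**The linear model.** For Eq. (20) itself, put $w_t=4(2t-N)/N$, so that $w_{N-t}=-w_t$. Let $\Pi=T(w_{N-1})\cdots T(w_1)$. Equation (21) and Theorem II(c) give
$$\beta_1=\log5+\frac1N\log\|\Pi\|+o(1),\qquad\beta_1+\beta_2\to2\log5,\qquad\beta_3\to0. \tag{22}$$

For even $N$, the identity $T(w)T(0)T(-w)=T(0)$ collapses the product to $\Pi=T(0)$.

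For $N=2\nu+1$, put $Z=\mathrm{diag}(1,-1)$ and $P=T(w_{2\nu})\cdots T(w_{\nu+1})$. Since $T(-w)=-ZT(w)Z$, we have $\Pi=\pm PZP^TZ$. Apply Theorem I(ii) on $[\frac12+\epsilon,1]$. The omitted factors change the norm by $e^{O(\epsilon N)}$, so $\|P\|=e^{N\Delta/2+o(N)}$.

Because $w_{\nu+i}=4(2i-1)/N$, the rows of $P$ are $(p_\nu,q_\nu)$ and $(p_{\nu-1},q_{\nu-1})$. Here $p_i$ and $q_i$ are the successive numerators and denominators of Lambert's continued fraction [19]
$$\chi:=\coth\frac N4=\frac4N+\cfrac1{\frac{12}N+\cfrac1{\frac{20}N+\cdots}}.$$
The value $\chi$ lies between consecutive convergents, so $|p_i-\chi q_i|\le1/q_{i+1}$.

The recurrence $q_i=w_{\nu+i}q_{i-1}+q_{i-2}$, with $q_0=0$ and $q_1=1$, gives $q_i\ge1$ for odd $i$. It also shows that $q_{\nu-1},q_\nu,q_{\nu+1}$ are comparable, since the last partial quotients tend to $4$. All three are therefore comparable to $\|P\|$. The entries of $PZP^T$ are
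$$p_ip_j-q_iq_j=(\chi^2-1)q_iq_j+O(1),\qquad i,j\in\{\nu-1,\nu\}.$$
As $\chi^2-1=e^{-N/2+O(1)}$ and $\Delta>\frac12$, we obtain $\|\Pi\|=e^{N(\Delta-1/2)+o(N)}$. Substituting in Eqs. (22) and (8), and using Theorem III(b), we have proved the following.

**Theorem IV. Failure of the barcode formula for analytic coefficients**

(a) Every real-analytic curve in $\mathcal N$ has $\limsup\beta_1<\ell_1$, and so violates Eq. (7).

(b) For the source (20),
$$R_N(25^N)\to0\quad(N\text{ even}),\qquad R_N(25^N)\to\Delta-\tfrac12=0.3256\ldots\quad(N\text{ odd}).$$
After the perturbation of Theorem III(b), with any $\kappa>0$, the limit along all $N$ is almost surely $\Delta=0.8256\ldots$

If $\gamma_i=e^{-ci}$ with $c>0$, the series in Theorem III(a) is almost surely analytic, and it is uniformly small with positive probability. Hence the hypothesis $\gamma_i^{1/i}\to1$ cannot be replaced by exponential decay at any rate.

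## 6. SUMMARY AND CONCLUSIONS

We have studied Gaussian TVAR sources with continuous coefficients and nonvanishing $a_M$ at rates below the floor $H$. For almost every smooth curve, and whenever distinct root moduli never meet, the floor splits into bars $\ell_1,\ell_2,\dots$, which are the growth exponents of the Karhunen–Loève components. Reverse water-filling on these bars gives the distortion exponent, and scalar quantization of boundedly many components attains it. Unlike the rate at fixed distortion, this exponent depends on the order of the stable and unstable periods. For analytic curves with crossing root moduli it can be strictly smaller than the barcode value, or fail to exist. We have not determined it for general curves of that kind, nor treated zeros of $a_M$.
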